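# Liftings of the Subtour Elimination Constraints for the Pickup and Delivery Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric pickup and delivery travelling salesman problem (PDTSP) with $n$ requests, the subtour elimination constraint of a set $S$ usually does not define a facet. We ask for all the ways of lifting it. For every set $S$ of at least two customers that is disjoint from at least three requests, we characterise the facets that contain its face. Apart from two simple cases, they correspond one-to-one to the facets of an explicit polytope of path systems. If some requests leave $S$ and none enter it, we list them: besides nonnegativity there are four classes, two integral and two half-integral. If requests both enter and leave $S$, recognising a valid lifting is coNP-complete. Finally, one linear program of polynomial size implies three of the four classes, whereas every linear relaxation that implies the fourth has size $2^{\Omega(\sqrt n)}$.

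**Keywords.** Travelling salesman problem, pickup and delivery, facets, lifting, extended formulations.

## 1 Introduction

The pickup and delivery travelling salesman problem (PDTSP) asks for a shortest tour that starts and ends at a depot and serves $n$ requests. Each request consists of a pickup vertex and a delivery vertex, to be visited in this order. Exact methods for the problem start from the subtour elimination constraints of the travelling salesman problem. In the presence of precedences, most of these constraints can be strengthened.

Ruland and Rodin [14] began the polyhedral study of the PDTSP. For the asymmetric problem with general precedences, Balas et al. [1] strengthened the subtour elimination constraints to predecessor and successor inequalities. Dumitrescu [5] found the dimension of the PDTSP polytope and introduced lifted subtour elimination constraints. She proved that they define facets when some request leaves the set and none enters it, and observed on small instances that they fail to do so when a request enters. Dumitrescu et al. [6] give further inequalities and a branch-and-cut algorithm.

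These papers construct particular liftings. We ask for all of them: *which facets contain the face of a given subtour elimination constraint?* The analogous question for knapsack covers was studied by Balas and Zemel [2]. To our knowledge it has not been asked for the PDTSP.

We answer it for sets of at least two customers that are disjoint from at least three requests. Section 3 determines the affine hull of the face. Section 4 shows that the liftings are governed by the tours that interrupt the set exactly once, and describes those tours. Section 5 gives complete lists of the liftings with integer coefficients, and of all liftings for sets that no request enters. The first list explains the observation in [5]: exactly one term is missing. Section 6 determines which classes in these lists can be enforced by a linear program of polynomial size.

## 2 Definitions and notation

We use the model of [5]. The pickups are $1,\dots,n$, and the delivery of request $i$ is $i'=n+i$. These $2n$ vertices are the *customers*. The depots are $0$ and $2n+1$. The edges are all pairs of customers, the pairs $(0,i)$ and $(i',2n+1)$, and $(0,2n+1)$.

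A *tour* visits all vertices from $0$ to $2n+1$, each $i$ before $i'$, and is closed by the edge $(0,2n+1)$. We identify tours with their incidence vectors and denote their convex hull by $\mathcal P$. We write $[U,W]$ for the edges between $U$ and $W$, $\delta(U)=[U,\bar U]$, and $x(U)$ for the sum of $x$ over the edges inside a vertex set $U$. Every tour satisfies
$$x(\delta(v))=2\ \text{ for all } v,\qquad x_{0,2n+1}=1. \tag{1}$$

**Theorem 2.1** ([5, Section 3], [6]) *For $n\ge2$, the equations (1) define the affine hull of $\mathcal P$, which has dimension $2n^2-n-2$.*

Exchanging each $i$ with $i'$, and $0$ with $2n+1$, is a symmetry of $\mathcal P$ [5, Proposition 4.1]. Every statement therefore has a *mirror image*.

Let $S$ be a nonempty set of customers. Its subtour elimination constraint is $s(x)\ge0$, where
$$s(x)=|S|-1-x(S)=\tfrac12x(\delta(S))-1.$$
We denote its face by $F_S$. The set $S$ divides the requests into four classes:

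- the *inner* requests $I$, with both vertices in $S$;
- the *outgoing* requests $A$, with only the pickup in $S$;
- the *incoming* requests $B$, with only the delivery in $S$;
- the *outer* requests $O$, with neither vertex in $S$.

The same letters denote the sets of pickups, and $I',A',B',O'$ denote the sets of deliveries. Thus $S=I\cup I'\cup A\cup B'$.

**Definition 2.2** *The set $E_S$ of* forbidden edges *consists of*

- *the* middle edges $[I,A']\cup[A',B]\cup[B,I']$;
- *the* start edges $[0,I\cup A]$, *if $B\ne\emptyset$;*
- *the* end edges $[I'\cup B',2n+1]$, *if $A\ne\emptyset$.*

We call $S$ *pure* if it contains only pickups or only deliveries, *closed* if $A=B=\emptyset$, and *mixed* otherwise. The set $E_S$ is nonempty exactly when $S$ is mixed.

A *run* of a tour is a maximal sequence of consecutive vertices of $S$. A *gap* is the subpath from the last vertex of one run to the first vertex of the next. A tour $x$ has $s(x)$ gaps.

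**Observation 2.3** *Every middle edge of a tour lies in a gap. If the tour uses a start edge, all of $B$ is visited in gaps. If it uses an end edge, all of $A'$ is visited in gaps. In particular, tours in $F_S$ use no forbidden edge.*

Indeed, no vertex of $A'\cup I'$ occurs up to and including the first vertex of $S$, and no vertex of $B\cup I$ occurs from the last vertex of $S$ onwards. Every middle edge meets both of these sets.

**Assumption 2.4** *We have $|S|\ge2$ and $|O|\ge3$.*

## 3 Affine hull of the face

**Theorem 3.1** *Under Assumption 2.4, every equation satisfied by $F_S$ is a linear combination of (1) and the following equations:*

*i. $s(x)=0$ and $x_e=0$ for $e\in E_S$, if $S$ is not closed;*

*ii. $x([I,\bar S])=1$ and $x([I',\bar S])=1$, if $S$ is closed.*

**Proof.** The listed equations hold on $F_S$. Let $cx$ be constant on $F_S$. We reduce $c$ to zero using these equations, and may disregard the forbidden edges and $(0,2n+1)$.

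**1. Edges not inside $S$.** Fix three outer requests $o,j,k$. A *reduced tour* is a tour of the instance without request $o$ in which $S$ is a single run. The reduced tours are obtained from the sequences $(0,B,S,A',2n+1)$ by inserting the outer vertices outside the run, each pickup before its delivery. Here $B$ and $A'$ may have any order, and $S$ any order that respects the inner requests.

Call $(u,v)$ *usable* if $v$ immediately follows $u$ in a reduced tour, read from $0$ to $2n+1$, and $u,v$ are not both in $S$. The description above gives three facts.

(a) Every remaining edge that avoids $o,o'$ and is not inside $S$ is usable in some direction.

(b) A usable pair $(u,v)$ has $u\notin I\cup\{2n+1\}$ and $v\notin I'\cup\{0\}$.

(c) For a customer $v\notin I\cup I'\cup\{o,o',j,j'\}$, both $(j,v)$ and $(v,j)$ are usable. The same holds with $k$ in place of $j$.

Inserting $o,o'$ between a usable pair of a reduced tour gives a tour in $F_S$. Hence $c_{uv}-c_{uo}-c_{o'v}$ is the same for all usable pairs of one reduced tour. Moving $j'$ to the last customer position preserves the first pair and creates the pair $(j',2n+1)$. The common value $\kappa$ is therefore the same for all reduced tours.

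For vertices other than $o,o'$, put $f(u)=c_{uo}$ if $u\notin I\cup\{2n+1\}$, and $g(v)=c_{o'v}+\kappa$ if $v\notin I'\cup\{0\}$. Then $c_{uv}=f(u)+g(v)$ on usable pairs. By (c), $g-f$ equals a constant $2\gamma$ wherever both are defined. We may thus define $\pi=f+\gamma$ on the domain of $f$ and $\pi=g-\gamma$ on the domain of $g$. Put also $\pi_o=-\gamma$ and $\pi_{o'}=\gamma-\kappa$.

Subtract the degree equations with multipliers $\pi$. The coefficients of the edges not inside $S$ become zero, except possibly those of $(o,o')$, $[o,I]$ and $[o',I']$. Each of these exceptional edges is the only one on some tour of $F_S$. A tour that starts with $0,o,j,o',j'$ and traverses $S$ in the same order uses none of them. Comparing the two tours shows that the exceptional coefficients vanish too.

**2. Edges inside $S$.** Now $c$ has the same value on all feasible orderings of $S$, viewed as paths. If $|S|=2$, then $cx$ is a multiple of $x(S)$ and we are done. Let $|S|\ge3$.

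Suppose that $S$ is not closed, and take $w\in A\cup B'$. This vertex can be inserted anywhere in a feasible ordering $(u_1,\dots,u_t)$ of $S\setminus\{w\}$. Therefore
$$c_{wu_1}=c_{wu_t}=c_{wu_h}+c_{wu_{h+1}}-c_{u_hu_{h+1}}\qquad(1\le h<t).$$
Any distinct $u_1\notin I'$ and $u_t\notin I$ can be prescribed, so $c_{wu}$ does not depend on $u$. Any two vertices can be made consecutive, so all coefficients inside $S$ are equal. Thus $cx$ is a multiple of $x(S)$.

Suppose that $S$ is closed. Apply Theorem 2.1 to the instance with request set $I$, giving the depot edges coefficient zero. We obtain $c_{uv}=\pi_u+\pi_v$ for some new multipliers $\pi$. The depot edges force $\pi$ to be constant on $I$ and on $I'$. Modulo (1), $cx$ is then a combination of $x([I,\bar S])$, $x([I',\bar S])$ and a constant. ■

This settles the two simple cases.

**Corollary 3.2** *Let Assumption 2.4 hold. If $S$ is pure, $F_S$ is a facet. If $S$ is closed, the facets containing $F_S$ are those defined by*
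$$x([I,\bar S])\ge1\quad\text{and}\quad x([I',\bar S])\ge1. \tag{2}$$
*They are distinct exactly when $|I|\ge2$.*

**Proof.** The face is proper, because an outer vertex can interrupt $S$. It therefore has codimension one if $S$ is pure or if $S=\{i,i'\}$.

Let $S$ be closed with $|I|\ge2$. The inequalities (2) are valid because the first vertex of $S$ is a pickup and the last is a delivery. A tour with two runs, the first a single pickup and the second starting with a pickup, has slacks $(2,0)$. Its mirror image has slacks $(0,2)$. By Theorem 3.1, the valid inequalities that are tight on $F_S$ are thus the nonnegative combinations of (2), modulo (1). ■

The inequalities (2) are undirected successor and predecessor inequalities [1].

## 4 Valid liftings

For a mixed set $S$, a *lifting* is an inequality
$$x(S)+\sum_{e\in E_S}a_ex_e\le|S|-1. \tag{3}$$

### 4.1 Admissible sets of edges

A *bridge* is a path of middle edges that joins two vertices of $S$.

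**Definition 4.1** *A set $Y\subseteq E_S$ is* admissible *if the following conditions hold.*

*i. $Y$ is a union of vertex-disjoint paths, and each vertex of $S\cup\{0,2n+1\}$ meets at most one edge of $Y$.*

*ii. At most two middle edges of $Y$ meet $S$.*

*iii. If $Y$ contains a bridge, it contains no other middle edge. In that case it contains a start edge only if the bridge visits all of $B$, an end edge only if the bridge visits all of $A'$, and both only if $O=\emptyset$.*

*We denote by $\mathcal L_S\subseteq\mathbb R^{E_S}$ the convex hull of the admissible sets.*

Single edges are admissible, and so are subsets of admissible sets. Hence $\mathcal L_S$ is full-dimensional, and its facets are given by $y_e\ge0$ and by inequalities $ay\le1$ with $0\le a_e\le1$.

The next proposition does not need Assumption 2.4.

**Proposition 4.2** *The forbidden edges of a tour with $s$ gaps can be partitioned into $s$ admissible sets, some possibly empty.*

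**Proof.** For $s=0$ this is Observation 2.3. Otherwise let $Y_t$ be the set of middle edges in gap $t$. It is admissible, and it contains a bridge only if it is the whole gap.

Let $D$ be the set of start and end edges of the tour. No edge of $D$ meets a middle edge of the tour. For a start edge, the tour would have to begin with $0,i,a'$, where $i\in I$ and $a\in A$, which is infeasible. End edges are symmetric. We distinguish three cases.

1. Some $Y_t$ is not a bridge. Then we add $D$ to it.
2. We have $s=1$ and $Y_1$ is a bridge. Then $Y_1\cup D$ satisfies iii by Observation 2.3. If $|D|=2$, every customer outside $S$ lies on the bridge, so $O=\emptyset$.
3. Both $Y_1$ and $Y_2$ are bridges. We exchange the last edge of $Y_1$ with the first edge of $Y_2$. One new set meets $S$ in the last vertices of two different runs, and the other in the first vertices of two different runs. Both are admissible and contain no bridge, so we can add $D$ to either. ■

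**Proposition 4.3** *If $S$ is mixed and Assumption 2.4 holds, every admissible set $Y$ is the set of forbidden edges of a tour with exactly one gap.*

**Proof.** At most two vertices of $S$ meet middle edges of $Y$. If there is one, call it $v$. If there are two, call them $v$ and $u$, taking $v$ to be the pickup when they form a request. Conditions on an undefined vertex are ignored below.

Let $S_1$ consist of $v$ and all pickups of $S$ other than $u$, and let $S_2=S\setminus S_1$. Both are nonempty: $S$ contains a pickup and a delivery, and $v\in I'$ implies $B'\ne\emptyset$. Order $S_1$ with $v$ last, and with the customer of the start edge of $Y$, if any, first. Order $S_2$ with $u$ first, and with the customer of the end edge, if any, last. The order $S_1,S_2$ respects the inner requests, and $A\subseteq S_1$, $B'\subseteq S_2$.

List the outer pickups followed by the outer deliveries. We cut this list, which has at least six entries, into consecutive pieces $O_h$. The piece $O_1$ is empty exactly when $Y$ has a start edge, and $O_5$ is empty exactly when $Y$ has an end edge. All other pieces used are nonempty.

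If $Y$ has a bridge, let $R$ be its interior, read from $v$ to $u$. Take
$$(0,\ B\setminus R,\ O_1,\ S_1,\ R,\ S_2,\ O_5,\ A'\setminus R,\ 2n+1).$$
Condition iii ensures that this sequence exists and contains $Y$.

Suppose that $Y$ has no bridge. Let $R_v$ and $R_u$ be the remaining vertices of its paths at $v$ and at $u$. The rest of $A'\cup B$ splits into paths of $Y$, possibly single vertices. Concatenate those with both ends in $A'$ to form $R_2$. Form $R_1$ from those with both ends in $B$, followed by the others in alternating directions, so that each new link lies inside $B$ or inside $A'$. Take
$$(0,\ O_1,\ S_1,\ R_v,\ O_2,\ R_1,\ O_3,\ R_2,\ O_4,\ R_u,\ S_2,\ O_5,\ 2n+1).$$

In both cases the sequence is a tour with one gap, and its forbidden edges are exactly those of $Y$. ■

### 4.2 The correspondence

**Theorem 4.4** *Let $S$ be mixed and satisfy Assumption 2.4.*

*i. The lifting (3) is valid for $\mathcal P$ if and only if $ay\le1$ is valid for $\mathcal L_S$.*

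*ii. The facets of $\mathcal P$ containing $F_S$ correspond one-to-one to the facets of $\mathcal L_S$. They are defined by $x_e\ge0$ for $e\in E_S$, and by the liftings (3) for which $ay\le1$ defines a facet of $\mathcal L_S$.*

*iii. The dimension of $F_S$ is $2n^2-n-3-|E_S|$.*

**Proof.** Put $\varphi(x)=(s(x),x|_{E_S})$, and let $C$ be the cone generated by $\{1\}\times\mathcal L_S$. By Proposition 4.2, $\varphi$ maps every tour into $C$. By Proposition 4.3, the images of the tours generate $C$. This proves i. Since $C$ is full-dimensional, iii follows from Theorem 3.1.

By Theorem 3.1 again, the slack of a valid inequality that is tight on $F_S$ equals $\psi(\varphi(x))$ on $\mathcal P$, for a linear form $\psi$ that is nonnegative on $C$. Conversely, each such form gives such an inequality. Every face $C'$ of $C$ is generated by the images of tours that it contains. Hence $C'\mapsto\mathcal P\cap\varphi^{-1}(C')$ is an order isomorphism from the faces of $C$ to the faces of $\mathcal P$ containing $F_S$. Taking maximal proper faces gives ii. ■

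## 5 Facets of the PDTSP polytope

### 5.1 Liftings with integer coefficients

**Theorem 5.1** *Let $S$ be mixed and satisfy Assumption 2.4. Put $\beta=1$ if $B\neq\emptyset$, and $\beta=0$ otherwise. The facet defining liftings (3) with integer coefficients are*
$$x(S)+x([i,A'])+\beta x_{0i}\le|S|-1\qquad(i\in I,\ A\ne\emptyset), \tag{4}$$
$$x(S)+x([S,2n+1])\le|S|-1\qquad(A\ne\emptyset), \tag{5}$$
$$x(S)+x_{a'b}\le|S|-1\qquad(a\in A,\ b\in B), \tag{6}$$
*and, if $B\neq\emptyset$, the mirror images of (4) and (5).*

**Proof.** Say that two edges *conflict* if they do not form an admissible set. An inequality $y(K)\le1$ is valid for $\mathcal L_S$ exactly when the edges of $K$ conflict pairwise.

It defines a facet exactly when $K$ is maximal with this property. Maximality is clearly necessary. If it holds, the singletons in $K$, together with one admissible pair $\{e,f\}$ with $f\in K$ for each $e\notin K$, give $|E_S|$ affinely independent tight points.

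Two edges conflict exactly when they share a vertex of $S\cup\{0,2n+1\}$. The graph of forbidden edges is bipartite, with the pickups and $2n+1$ on one side. So a maximal $K$ is either the set of forbidden edges at such a vertex or a single edge of $[A',B]$. By Definition 2.2, the maximal ones among these sets are those listed. ■

For $\beta=0$, (4) is the lifted subtour elimination constraint of [5]. For $\beta=1$ it shows that adding $x_{0i}$ turns that constraint into a facet. Inequality (5) is a precedence constraint, and (6) is a generalised order constraint with two sets; see [5, 14].

### 5.2 Sets without incoming requests

**Theorem 5.2** *Let Assumption 2.4 hold, with $B=\emptyset$, $A\ne\emptyset$ and $I\ne\emptyset$. The facets of $\mathcal P$ containing $F_S$ are exactly those defined by $x_e\ge0$ for $e\in E_S$, by (4), by (5), and by*
$$x(S)+\tfrac12x([I,a'])+\tfrac12x([I',2n+1])\le|S|-1\qquad(a\in A;\ |A|\ge2,\ |I|\ge2), \tag{7}$$
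$$x(S)+\tfrac12x([I,A'])\le|S|-1\qquad(|I|\ge3). \tag{8}$$

**Proof.** Here $E_S=[I,A']\cup[I',2n+1]$, and a bridge is a pair of middle edges at one vertex $a'$. Write $t=y([I',2n+1])$. The admissible sets are the integer solutions of
$$y\ge0,\qquad y([i,A'])\le1\ \ (i\in I),\qquad t\le1,\qquad y([I,A'])\le2, \tag{9}$$
together with, if $|A|\ge2$,
$$y([I,a'])+t\le2\qquad(a\in A). \tag{10}$$

We show that the vertices of this system are integral. The edge sets in (9) form a laminar family. The incidence matrix of a union of two laminar families is totally unimodular [15, Theorem 41.11]. A vertex at which at most one inequality (10) is tight is therefore integral.

If two are tight, then $4-2t\le y([I,A'])\le2$, so $t=1$. The tight inequalities (10) can then be replaced by equations $y([I,a'])=1$. These have disjoint supports, and the same result applies. Thus (9) and (10) describe $\mathcal L_S$.

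It remains to decide which inequalities are needed. Theorem 5.1 covers (4) and (5). For $|I|=1$, (10) follows from (9). For $|I|\ge2$, two edges at $a'$ together with an end edge violate only the inequality (10) for $a$. The last inequality of (9) is redundant for $|I|\le2$. For $|I|\ge3$, it is the only one violated by three middle edges with distinct ends in $I$, chosen not all at one vertex of $A'$ if $|A|\ge2$. Theorem 4.4 completes the proof. ■

The mirror image of this theorem covers the mixed sets with $A=\emptyset$. The validity of (8) can also be obtained by adding a directed predecessor inequality and a directed successor inequality of [1].

### 5.3 Sets with incoming and outgoing requests

**Proposition 5.3** *Consider sets $S$ satisfying Assumption 2.4 with $A,B\ne\emptyset$. Let $\mathcal Q$ be the convex hull of the unions of vertex-disjoint paths in the complete bipartite graph $[A',B]$.*

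*i. For every facet $ay\le1$ of $\mathcal Q$, some facet defining lifting has the coefficients $a$ on $[A',B]$.*

*ii. Given $S$ and rational coefficients, deciding whether (3) is valid is coNP-complete.*

**Proof.** The polytope $\mathcal Q$ is obtained from $\mathcal L_S$ by setting all other variables to zero. Sequential lifting [12] extends each of its facets to a facet of $\mathcal L_S$, and Theorem 4.4 gives i.

For ii, a violating tour certifies invalidity. Let $H$ be a bipartite graph with $N\ge3$ vertices, and identify its sides with $A'$ and $B$. Give the edges of $H$ coefficient $1/(N-2)$, and all other forbidden edges coefficient zero. By Theorem 4.4, this lifting is invalid exactly when $H$ has a Hamiltonian path. That property is NP-complete for bipartite graphs [7]. ■

## 6 Linear programs that imply the liftings

A *relaxation of size $R$* is a set containing $\mathcal P$ that is the projection of a polyhedron described by $R$ inequalities and any number of equations. We now let $S$ vary.

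### 6.1 A relaxation of polynomial size

**Theorem 6.1** *There is a relaxation of size polynomial in $n$ that implies (2), (4)–(7) and their mirror images, for all $S$ simultaneously.*

**Proof.** We impose (1). For the first inequality of (2), form a network on the requests and a sink. The arc from $i$ to $j$ has capacity $x_{ij}+x_{ij'}$, and the arc from $i$ to the sink has capacity $x_{0i}$. We require that each request can send one unit of flow to the sink. The second inequality is symmetric.

For the other classes we use a disjunction over the orders of boundedly many vertices, in the spirit of Carr [4]. Let $J$ be a nonempty set of at most three requests, and let $W$ consist of their vertices and the depots. Given a tour, keep the requests in $J$ and those with a vertex adjacent to $W$, and skip all others. The resulting *pattern* $\theta$ is a tour on at most 17 requests. It has the same edges at $W$ as the original tour, and it crosses no cut more often.

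For each $J$, introduce $\lambda_\theta\ge0$ and $x^\theta\ge0$ for all patterns, subject to
$$\sum_\theta\lambda_\theta=1,\qquad \sum_\theta x^\theta=x,\qquad x^\theta_e=\lambda_\theta\theta_e\ \ (e\text{ meets }W),$$
$$x^\theta(\delta(U))\ge\lambda_\theta\,\theta(\delta(U))\quad\text{for all vertex sets }U.$$
Every tour satisfies this system. The last family amounts to one minimum cut condition for each bipartition of the vertices of $\theta$. Each such condition can be expressed by a flow, so the total size is polynomial.

Each of (4)–(7) can be written as $x(\delta(S))\ge2+2ax$. For (4)–(6), let $J$ contain the requests named in the inequality, one outgoing request, and one incoming request if there is any. For (7), let $J$ contain the named request and a second outgoing request. The coefficient vector $a$ is then supported on edges meeting $W$.

Every pattern satisfies the inequality. This follows from Proposition 4.2 in the smaller instance, because $J$ preserves the conditions on $A$ and $B$ needed for validity. Therefore
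$$x(\delta(S))\ge\sum_\theta\lambda_\theta\,\theta(\delta(S))\ge\sum_\theta\lambda_\theta(2+2a\theta)=2+2ax.$$
The mirror images follow in the same way. ■

**Remark 6.2** The classes (4)–(7) can also be separated exactly in polynomial time at any $x\ge0$ that satisfies (1) and has minimum cut 2. A violation requires $s(x)<2$, that is, $x(\delta(S))<6$. All cuts within a fixed multiple of the minimum can be listed in polynomial time [11].

### 6.2 A lower bound for the remaining class

**Theorem 6.3** *Every relaxation that implies all the facets (8) of Theorem 5.2 has size $2^{\Omega(\sqrt n)}$.*

The proof uses a pebbling problem of the kind studied by Göös and Pitassi [10]. It compares a quadratic count with a linear one, an idea of Rothvoss [13] developed by Göös, Jain and Watson [9], and uses entropy as in [3, 9]. A related lower bound for Sherali–Adams proofs appears in [8]. We give the whole argument.

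Let $\Gamma$ be an acyclic digraph in which each node has at most two children, and let $v_0$ be a node without parents. For a node set $Z$, let $\ell(Z)$ be the number of nodes of $Z$ with no child in $Z$. For labellings $\xi,\eta$ of the nodes by $\{1,2,3,4\}$, put
$$M_\Gamma(\xi,\eta)=\ell\big(\{v_0\}\cup\{v:\xi_v=\eta_v\}\big)-1.$$
Call an edge *charged* if it lies in $\delta(S)\setminus[I,A']$. Modulo (1), inequality (8) says that the charged edges have total weight at least 2.

**Proposition 6.4** *If $n\ge100|\Gamma|$, there are tours $T(\xi)$ and sets $S(\eta)$ such that (8) defines a facet for $S(\eta)$, and $T(\xi)$ has exactly $2+M_\Gamma(\xi,\eta)$ charged edges.*

**Proof.** A *wire* is a Boolean function of $\eta$. We use the constant wires $\mathbf 0,\mathbf 1$ and the following ones.

- Each node $v\ne v_0$ has four *label wires*, the indicators of $\eta_v=1,\dots,\eta_v=4$. The node $v_0$ has the single label wire $\mathbf 1$.
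- Each node with children has a *gate* $\lambda_1\vee\lambda_2$ for every choice of label wires of its two children. An only child is listed twice.

The labelling $\xi$ selects a label wire $\lambda_v$ for each node $v$. If $v$ has children, it also selects the gate $\mu_v$ formed from their selected wires.

Each customer is placed on a wire, and $S(\eta)$ consists of the customers whose wire has value 1. We write $p(\lambda,\mu)$ and $d(\lambda,\mu)$ for the two vertices of a request with pickup on $\lambda$ and delivery on $\mu$. We only use requests with $\mu\le\lambda$, so $B=\emptyset$. Note that
$$\text{an edge between } d(\mathbf 1,\lambda)\text{ and }p(\mu,\mu)\text{ is charged exactly when }\lambda=1,\ \mu=0. \tag{11}$$

We define the following blocks, each with its own requests.

- For a gate $\mu=\lambda_1\vee\lambda_2$: $\ p(\mu,\mu),\ d(\mu,\mu),\ p(\mu,\lambda_1),\ d(\mathbf 1,\lambda_2),\ p(\lambda_2,\lambda_2),\ d(\mathbf 1,\mathbf 0)$.
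- For each of $3|\Gamma|-2$ *stoppers*: $\ p(\mathbf 1,\mathbf 1),\ d(\mathbf 1,\mathbf 0)$.
- For a childless node: $\ d(\mathbf 1,\mathbf 0)$.
- For a label wire $\lambda$: $\ p(\lambda,\lambda),\ d(\lambda,\lambda),\ \Delta(\lambda),\ d(\mathbf 1,\lambda)$. Here $\Delta(\lambda)$ lists the deliveries on $\lambda$ left outstanding by the gate blocks and the stoppers.

This uses at most $94|\Gamma|$ requests. The remaining requests, at least three, have both vertices on $\mathbf 0$. There are at least three requests of type $(\mathbf 1,\mathbf 1)$ and at least one of type $(\mathbf 1,\mathbf 0)$. By Theorem 5.2, (8) defines a facet for every $S(\eta)$.

The tour $T(\xi)$ visits, in order:

1. the remaining requests on $\mathbf 0$;
2. all pickups not yet placed, which lie on $\mathbf 1$, and then a stopper;
3. the blocks of the unselected gates;
4. the blocks of the unselected label wires, each followed by a stopper;
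5. for each node $v$, parents before children, the block of $\lambda_v$ followed by the block of $\mu_v$, or by the block of $v$ if it is childless.

Every pickup precedes its delivery, since a selected gate has only selected inputs.

An edge from $p(\mu,\lambda_1)$ to $d(\mathbf 1,\lambda_2)$ crosses the cut only if $\lambda_1=1$ and $\lambda_2=0$, and then it lies in $[I,A']$. By this and (11), there are only two kinds of charged edges. One is the edge from part 1 to part 2. The other is the edge leaving the block of $\lambda_v$ in part 5, which is charged exactly when $\lambda_v=1$ and no child $w$ has $\lambda_w=1$. The total is $2+M_\Gamma(\xi,\eta)$. ■

**Proposition 6.5** *For each power of two $m\ge64$ there is a digraph $\Gamma$ as above, with at most $6m^2$ nodes, such that every representation*
$$M_\Gamma(\xi,\eta)=\sum_{\rho=1}^Rf_\rho(\xi)g_\rho(\eta),\qquad f_\rho,g_\rho\ge0,$$
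*has $R=2^{\Omega(m)}$.*

**Proof.**

**1. The digraph.** The nodes are the pairs $(h,j)$ with level $0\le h\le5m+1$ and column $0\le j<m$. We take $v_0=(0,0)$.

- For $h<3m$, the children of $(h,j)$ are $(h+1,2j)$ and $(h+1,2j+1)$, with columns taken modulo $m$.
- For $3m\le h\le5m$, one child is $(h+1,j)$.
- For $3m<h\le5m$, a second child is $(h,j+1)$ if $h$ is odd and $(h,j-1)$ if $h$ is even, when that node exists.

**2. Three random paths.** Each path starts at $v_0$, makes $3m$ binary choices, and then stays in its column down to the last level. The path $P_3$ chooses uniformly. For $i=1,2$, the path $P_i$ copies the first $t_i$ choices of $P_3$ and then chooses uniformly and independently. The times $t_1\in\{0,\dots,m-1\}$ and $t_2\in\{m,\dots,2m-1\}$ are independent and uniform.

The three final columns are independent and uniform. Exchanging $P_2$ and $P_3$ preserves the joint distribution.

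Choose $\tau\in\{1,\dots,m\}$ uniformly and independently. Let $Z_0=P_1\cup P_2\cup P_3$, and let $K$ be the union of $Z_0$ and the two levels $3m+2\tau-1$ and $3m+2\tau$. For $c=1,2,3$, let $Z_c$ be the union of the two paths other than $P_c$. Then
$$\Pr(v\in K\mid Z_c)\le 2/m\qquad\text{for } v\notin Z_c. \tag{12}$$
By symmetry it suffices to check this for $c=1,2$. After $d\ge1$ independent choices, $P_c$ is uniform on $\min(2^d,m)$ nodes. Averaging over $t_c$ bounds the probability at levels up to $3m$ by $\frac1m(\sum_{d\ge1}2^{-d}+1)$. At later levels, $P_c$ and the two chosen levels contribute at most $1/m$ each.

For $b\ne c$, let $Q_{cb}\subseteq K$ be the path that follows $P_c$, moves to the column of $P_b$ along the appropriate chosen level, and then follows $P_b$. For a permutation $(a,b,c)$ of $(1,2,3)$ we have
$$(Z_c\cup Q_{cb})\cap(Z_a\cup Q_{cb})=P_b\cup Q_{cb}\cup(P_a\cap P_c). \tag{13}$$
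If $P_a$ and $P_c$ end in different columns, then $P_a\cap P_c\subseteq Q_{cb}$ and this set has $\ell=1$. Otherwise, which has probability $1/m$, it equals $P_b\cup Q_{cb}\cup P_c$ and has $\ell\le2$.

**3. Random labellings.** For each node $v$ choose independently a uniform ordering $(p_v,q_v,r_v,z_v)$ of the four labels. Let $\omega$ denote all the random choices made so far. For $\alpha,\beta\subseteq K$ containing $v_0$, define

- $\xi^\alpha_v=z_v$ on $\alpha$, $\ \xi^\alpha_v=p_v$ on $K\setminus\alpha$, and $\xi^\alpha_v$ uniform in $\{p_v,z_v\}$ outside $K$;
- $\eta^\beta_v=z_v$ on $\beta$, $\ \eta^\beta_v=q_v$ on $K\setminus\beta$, and $\eta^\beta_v$ uniform in $\{q_v,r_v\}$ outside $K$.

The new choices are independent. The two labellings agree exactly on $\alpha\cap\beta$. Put $\Phi_\rho(\alpha)=\mathbb E[f_\rho(\xi^\alpha)\mid\omega]$ and $\Psi_\rho(\beta)=\mathbb E[g_\rho(\eta^\beta)\mid\omega]$. Then
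$$\sum_\rho\Phi_\rho(\alpha)\Psi_\rho(\beta)=\ell(\alpha\cap\beta)-1. \tag{14}$$

**4. An entropy estimate.** Let $Z=Z_c$ with $c\in\{1,2,3\}$. Let $\alpha$ be determined by the paths and $\tau$, with $Z\subseteq\alpha\subseteq K$. We claim that
$$\mathbb E\sum_\rho|\Phi_\rho(\alpha)-\Phi_\rho(Z)|\,\Psi_\rho(Z)\le\varepsilon,\qquad\text{where }\varepsilon=4\sqrt{(\ln R)/m}. \tag{15}$$

Condition on $Z$, on $z_v$ for $v\in Z$, and on the unordered pairs $X_v=\{p_v,z_v\}$ for $v\notin Z$. The bound (12) still holds. Let $\xi$ and $\eta$ equal $z$ on $Z$. Elsewhere let $\xi_v$ be uniform in $X_v$ and $\eta_v$ uniform in its complement, independently. Write $\bar f_\rho,\bar g_\rho$ for the resulting means, and put $w_\rho=\bar f_\rho\bar g_\rho$.

For every value of $\xi$ we have $\sum_\rho f_\rho(\xi)\bar g_\rho=\ell(Z)-1\in\{0,1\}$. Indices with $w_\rho=0$ contribute nothing to (15), so we discard them and may assume $\sum_\rho w_\rho=1$.

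Let $\nu_\rho$ be the distribution on $\prod_{v\notin Z}X_v$ with density $f_\rho/\bar f_\rho$ relative to the uniform one. This density is at most $1/w_\rho$. Its relative entropy with respect to the uniform distribution therefore satisfies $D(\nu_\rho)\le\ln(1/w_\rho)$.

Let $\nu_\rho^H$ be the marginal on $H=K\setminus Z$. The chain rule writes $D(\nu_\rho)$ as a sum of nonnegative terms, one for each node. By convexity, $D(\nu_\rho^H)$ is at most the sum of the terms for the nodes in $H$. This is Shearer's argument, and with (12) it gives
$$\mathbb E\,D(\nu_\rho^H)\le\tfrac2m\ln(1/w_\rho).$$

Now also fix the paths and $\tau$. The restriction of $\xi^\alpha$ to $H$ is uniform on $\prod_{v\in H}X_v$, and $\Phi_\rho(\alpha)/\bar f_\rho$ is the density of $\nu_\rho^H$ at that point. The variable $\Psi_\rho(Z)$ depends only on $(q_v)_{v\in H}$. It is independent of that restriction and has mean $\bar g_\rho$. By Pinsker's inequality,
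$$\mathbb E\big[|\Phi_\rho(\alpha)-\bar f_\rho|\,\Psi_\rho(Z)\big]=w_\rho\|\nu_\rho^H-\text{uniform}\|_1\le w_\rho\sqrt{2D(\nu_\rho^H)}.$$
Average over the paths and $\tau$, and sum over $\rho$. Jensen's inequality and $\sum_\rho w_\rho\ln(1/w_\rho)\le\ln R$ bound the result by $\varepsilon/2$. This also applies to $\alpha=Z$, so the triangle inequality proves (15).

The estimate holds with $\Phi$ and $\Psi$ exchanged as well. To see this, exchange $p_v$ with $q_v$ everywhere, and $r_v$ with $z_v$ outside $K$.

**5. Counting.** We omit the index $\rho$ from $\Phi$ and $\Psi$. Call $(\omega,\rho)$ *$c$-flat* if
$$|\Phi(\alpha)-\Phi(Z_c)|\le\tfrac1{20}\Phi(Z_c)\quad\text{and}\quad|\Psi(\alpha)-\Psi(Z_c)|\le\tfrac1{20}\Psi(Z_c)$$
for $\alpha=Z_0$ and for the six sets $\alpha=Z_c\cup Q_{ij}$. Put $W_c=\Phi(Z_c)\Psi(Z_c)$ if $(\omega,\rho)$ is $c$-flat, and $W_c=0$ otherwise. By (14), (15) and Markov's inequality for these fourteen conditions,
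$$\mathbb E\sum_\rho W_c\ge1-\tfrac1m-280\varepsilon.$$

For every $(\omega,\rho)$ we claim that
$$\tfrac45(W_1+W_2+W_3)\le\Phi(Z_0)\Psi(Z_0)+\sum_{(a,b,c)}\Phi(Z_c\cup Q_{cb})\,\Psi(Z_a\cup Q_{cb}). \tag{16}$$
If at most one index is flat, the first term on the right suffices. Otherwise, for each flat $a$ choose a flat $c\ne a$, and let $b$ be the third index. Comparing successively with $Z_c$, $Z_0$ and $Z_a$ gives $\Phi(Z_c\cup Q_{cb})\ge0.95^3\,\Phi(Z_a)$. We also have $\Psi(Z_a\cup Q_{cb})\ge0.95\,\Psi(Z_a)$. The term $(a,b,c)$ is thus at least $\frac45W_a$, which proves (16).

Sum (16) over $\rho$ and take expectations. By (13), (14) and $\ell(Z_0)\le3$,
$$\tfrac{12}5\left(1-\tfrac1m-280\varepsilon\right)\le2+\tfrac6m.$$
For $m\ge64$ this forces $\varepsilon\ge1/2600$, and hence $\ln R=\Omega(m)$. ■

**Proof of Theorem 6.3.** For large $n$, let $m$ be the largest power of two with $600m^2\le n$, and take $\Gamma$ from Proposition 6.5. Suppose that a relaxation of size $R$ implies the facets (8), and add the equations (1) to it.

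We use the argument of Yannakakis [16]. By Farkas' lemma, the slack of each implied inequality is a nonnegative combination of the $R$ defining slacks and the constant 1. Evaluate these identities for the sets $S(\eta)$ at fixed preimages of the tours $T(\xi)$. By Proposition 6.4, this represents $M_\Gamma$ as a sum of $R+1$ nonnegative products. Hence $R+1=2^{\Omega(m)}=2^{\Omega(\sqrt n)}$. ■

## 7 Conclusions and future work

For sets of at least two customers that are disjoint from at least three requests, we have characterised all facets that contain the face of a subtour elimination constraint. For mixed sets without incoming requests, the liftings of [5], one precedence constraint, two half-integral classes and nonnegativity form the complete list. Exactly one of these classes cannot be implied by a linear relaxation of polynomial size.

Our characterisation does not cover sets with at most two outer requests. The complexity of separating (8), and the true exponent in Theorem 6.3, remain open. Since (4) and (7) can be separated exactly in polynomial time, it would also be worthwhile to test them in a branch-and-cut algorithm.

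## References

[1] E. Balas, M. Fischetti, and W.R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.

[2] E. Balas and E. Zemel. Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34:119–148, 1978.

[3] M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *Proceedings of STOC*, 2013.

[4] R. Carr. Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time. *Mathematics of Operations Research*, 22:257–265, 1997.

[5] I. Dumitrescu. *Polyhedral results for the pickup and delivery travelling salesman problem.* Report CIRRELT-2008-07, 2008.

[6] I. Dumitrescu, S. Ropke, J.-F. Cordeau, and G. Laporte. The traveling salesman problem with pickup and delivery: polyhedral results and a branch-and-cut algorithm. *Mathematical Programming*, 121:269–305, 2010.

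[7] M.R. Garey and D.S. Johnson. *Computers and intractability.* Freeman, 1979.

[8] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.

[9] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.

[10] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM Journal on Computing*, 47:1778–1806, 2018.

[11] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10:469–481, 1997.

[12] G.L. Nemhauser and L.A. Wolsey. *Integer and combinatorial optimization.* Wiley, 1988.

[13] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), article 41, 2017.

[14] K.S. Ruland and E.Y. Rodin. The pickup and delivery problem: faces and branch-and-cut algorithm. *Computers and Mathematics with Applications*, 33(12):1–13, 1997.

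[15] A. Schrijver. *Combinatorial optimization: polyhedra and efficiency.* Springer, 2003.

[16] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
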